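\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xor}{\oplus}
\newcommand{\cP}{\mathcal P}

\title{The Asymptotic Number of Unique Sink Orientations\\ and Periodic Cube Tilings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unique Sink Orientations (USOs) of the $n$-cube are in bijection with $4\mathbb Z^n$-periodic cube tilings.
Matou\v{s}ek showed that there are $n^{\Theta(2^n)}$ of them.
We prove that their number is $((c+o(1))n)^{2^{n-1}}$ for an explicit constant $c\approx 0.681$.
The lower bound comes from a simple construction: in the canonical orientation, flip a vertex-disjoint family of squares and of certain paths, which we call \emph{zigzags}.
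For the upper bound, we first use phase flips to reduce the problem to USOs with $O(\log\log n)$ upwards edges at each vertex.
A volume argument in the tiling then shows that squares and zigzags are the only shapes that contribute to the constant.
\end{abstract}

\section{Introduction}

An orientation of the $n$-dimensional hypercube graph is a \emph{Unique Sink Orientation (USO)} if each non-empty face has exactly one sink.
These orientations first arose from linear complementarity problems~\cite{SWa}, and Szab\'o and Welzl~\cite{SW} began their systematic study.
Borzechowski, Doolittle and Weber~\cite{BDW}, following a remark of Schurr~\cite{Schurr}, showed that USOs correspond bijectively to the $4\mathbb Z^n$-periodic cube tilings known from Keller's conjecture.
They used this to find a construction that generates every USO, but observed that it does not lend itself to enumeration.
In this paper we use the tiling view to count USOs.

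\paragraph{Known Bounds.}
Let $U(n)$ be the number of USOs of the $n$-cube.
Its first five values are $2$, $12$, $744$, $5\,541\,744$ and $638\,560\,878\,292\,512$~\cite{MOP,Schurr}.
Matou\v{s}ek~\cite{Mat} proved $U(n)=n^{\Theta(2^n)}$.
The lower bound comes from orienting all edges downwards and flipping a matching, which gives at least $(n/e)^{2^{n-1}}$ USOs.
Bounds for various subclasses are collected by Foniok, G\"artner, Klaus and Sprecher~\cite{FGKS}.

\paragraph{Results.}
We determine $U(n)$ up to a factor $(1+o(1))^{2^n}$.

\begin{theorem}\label{thm:main}
The number of USOs of the $n$-cube, and hence of $4\mathbb Z^n$-periodic cube tilings, is
\[
U(n)=\big((c+o(1))\,n\big)^{2^{n-1}},\qquad
c=\min_{0<y<1}\ \frac1y\exp\Big(\frac{y}{1-y}+\frac{y^2}{4}-2\Big)\approx 0.681 .
\]
\end{theorem}

Since $c>1/e$, flipped matchings do not give the right answer, but a slightly richer construction does.
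A \emph{zigzag} is a path whose edges have the dimensions $i,j_1,i,j_2,\dots,j_{\ell-1},i$, where $\ell\ge1$ and $i,j_1,\dots,j_{\ell-1}$ are distinct.
A \emph{patch} is a zigzag or the four-cycle of a $2$-face, and a \emph{patchwork} is a family of vertex-disjoint patches.
Making the edges of a patchwork point upwards and all other edges downwards always yields a USO, and these USOs alone attain the count in Theorem~\ref{thm:main}.

The proof also describes almost all USOs, up to one sweep of phase flips.
Let $z\approx0.370$ be the minimizer in Theorem~\ref{thm:main}. Put $a_2=5/8$, $a_\ell=1/2$ for $\ell\neq2$, and $\mu_\ell=a_\ell z^\ell$.

\begin{theorem}\label{thm:structure}
There is a set $S$ of $o(2^n)$ vertices with the following property.
For a USO $O$, let $O^*$ be obtained by flipping, for $i=1,\dots,n$ in turn, the $i$-phases that contain an upwards edge incident to $S$.
Fix $\varepsilon>0$. For all but an $e^{-\Omega(2^n)}$ fraction of all USOs $O$, there is a patchwork such that
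\begin{itemize}
\item[(i)] it covers all but $\varepsilon2^n$ vertices and has $(\mu_\ell\pm\varepsilon)2^n$ patches with $2\ell$ vertices, for every $\ell$, and
\item[(ii)] in $O^*$, the edges of each patch point upwards, and the remaining upwards edges have the same dimensions at all vertices of that patch.
\end{itemize}
\end{theorem}

\paragraph{Discussion.}
The upper bound has to deal with USOs that look nothing like the canonical orientation.
We show that only $e^{o(2^n)}$ patterns can occur on a suitable set $S$, and that phase flips erase this pattern reversibly.
Afterwards every vertex has $O(\log\log n)$ upwards edges.
Describing such a USO essentially amounts to naming dimensions, at a cost of $\ln n$ each.
A volume argument lets us charge every named dimension to two vertices, and its cases of equality lead to the patches.
Note that Theorem~\ref{thm:structure} is a statement about $O^*$. We do not prove that $O$ itself has this structure.

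\paragraph{Remarks.}
For partitions of the hypercube into subcubes, Alon, Balogh and Potapov~\cite{ABP} showed that squares increase the count over perfect matchings by an exponential factor.
A recent lower bound for that problem~\cite{Sub} packs squares and completes them by a matching, and our lower bound follows the same plan.
We analyze the packing by the branching process method of Spencer~\cite{Spencer}.
Our upper bound on patchworks adapts the entropy method of Radhakrishnan~\cite{Rad} and Luria~\cite{Luria}.
Parity cancellations like the one in Lemma~\ref{lem:tiles} are a familiar tool for cube tilings, see Kisielewicz and Przes{\l}awski~\cite{KP}.

\paragraph{Paper Structure.}
Section~\ref{sec:background} fixes notation and collects known facts.
In Section~\ref{sec:patch} we count patchworks, which gives the lower bound.
Section~\ref{sec:thin} contains the reduction by phase flips, and Section~\ref{sec:clusters} the volume argument.
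We complete the proofs in Section~\ref{sec:encoding} and close with open questions in Section~\ref{sec:open}.

\section{Background}\label{sec:background}

Throughout, $n$ is large, entropy is measured in nats, and
\[
N=2^n,\qquad k=\lceil 3\log_2\ln n\rceil,\qquad \lambda=(\ln n)^{1/100}.
\]
Every fixed power of $k$ is $o(\lambda)$. The definitions of $z$ and $c$ give
\begin{equation}\label{eq:const}
\sum_\ell 2\ell\mu_\ell=1,\qquad \tfrac12\ln c=\sum_\ell\mu_\ell-1-\tfrac12\ln z .
\end{equation}

\subsection{Orientations and Tilings}

Vertices are subsets of $[n]$, and $\xor$ is the symmetric difference.
The face at $u$ \emph{spanned} by a set $G$ of dimensions is $\{u\xor T: T\subseteq G\}$.
Faces spanned by the same set are \emph{parallel}.
As in~\cite{BDW}, we write $O(u)$ for the set of dimensions in which the edge at $u$ points upwards, that is, towards its larger endpoint.
The Szab\'o--Welzl condition~\cite{SW} says that $O$ is a USO if and only if
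\begin{equation}\label{eq:SW}
u\xor v\not\subseteq O(u)\xor O(v)\qquad\text{for all vertices }u\ne v .
\end{equation}

Let $F(u)$ be the face at $u$ spanned by $O(u)$.
A vertex $u$ of a face $\Phi$ is \emph{full} in $\Phi$ if $\Phi\subseteq F(u)$.
For $x,d\subseteq[n]$, let $t_{u,x}(d)=1$ if $u\xor x=d\cap O(u)$, and $t_{u,x}(d)=0$ otherwise.
In the language of~\cite{BDW}, the pairs $(x,d)$ are the $4^n$ unit cells of one period, and $t_{u,x}(d)$ indicates the tile of $u$.
We regard $t_{u,x}$ as a multilinear polynomial in $d\in\{0,1\}^n$.

\begin{lemma}\label{lem:tiles}
Let $O$ be a USO and $x$ a vertex.
\begin{itemize}
\item[(i)] We have $\sum_u t_{u,x}\equiv1$. The mean of $t_{u,x}$ is $2^{-|O(u)|}$ if $x\in F(u)$, and $0$ otherwise.
\item[(ii)] The coefficient of $\prod_{i\in G}d_i$ in $t_{u,x}$ is $(-1)^{|G|-|u\xor x|}$ if $u$ is a full vertex of the face at $x$ spanned by $G$, and $0$ otherwise.
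\item[(iii)] Every face of positive dimension has equally many even and odd full vertices.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:SW}, the map $u\mapsto u\xor(d\cap O(u))$ is injective, hence bijective. So the tiles sum to $1$.
If $x\notin F(u)$ then $t_{u,x}=0$, and otherwise
\[
t_{u,x}(d)=\prod_{i\in u\xor x}d_i\prod_{i\in O(u)\setminus(u\xor x)}(1-d_i).
\]
This gives (i) and (ii), which together imply (iii).
\end{proof}

\subsection{Phase Flipping}

Schurr~\cite{Schurr} partitioned the $i$-edges of a USO into \emph{$i$-phases}. We need three of their properties, see also~\cite[Section~2.4]{BW}.
The partition depends only on the edges of the other dimensions.
The edges of a phase point either all upwards or all downwards.
Flipping any union of $i$-phases yields a USO.

\subsection{Tools}

We use three classical facts.
A family of subsets of $[n]$ that shatters no set of size $r+1$ has at most $(n+1)^r$ members~\cite{Sauer}.
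A doubly stochastic matrix of order $m$ has permanent at least $m!/m^m\ge e^{-m}$~\cite{Ego,Fal}.
Finally, a non-zero multilinear polynomial of degree at most $r$ is non-zero on at least a $2^{-r}$ fraction of $\{0,1\}^n$.
Indeed, it stays non-zero however we fix the variables outside a monomial of largest degree.

\section{Patchworks}\label{sec:patch}

There are $\frac12N\,n(n-1)\cdots(n-\ell+1)$ zigzags with $2\ell$ vertices, and $\frac14N\binom n2$ squares.
So the number of patches with $2\ell$ vertices is at most $a_\ell n^\ell N$, with asymptotic equality for $\ell\le\lambda$.
For a vertex $u$ of a patch $\Gamma$, let $\Gamma(u)$ be the set of dimensions of the edges of $\Gamma$ at $u$.

\begin{lemma}\label{lem:valid}
An orientation whose upwards edges form a patchwork is a USO.
\end{lemma}
\begin{proof}
Suppose that $u\ne v$ violate \eqref{eq:SW}. Then $u\xor((u\xor v)\cap O(u))$ lies in $F(u)\cap F(v)$.
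A patch contains $F(w)$ for each of its vertices $w$, and $F(w)=\{w\}$ for uncovered $w$. So $u$ and $v$ lie in the same patch.
On a square $O(u)=O(v)$, so the patch is a zigzag.

Consider its subpath from $u$ to $v$.
If it contains a $j_s$-edge incident to both or neither of $u,v$, then $j_s$ lies in $u\xor v$ but not in $O(u)\xor O(v)$.
Otherwise the subpath contains exactly one $i$-edge, and $i$ has this property.
In both cases \eqref{eq:SW} holds after all.
\end{proof}

\subsection{The Lower Bound}

Different patchworks give different USOs, so the next lemma proves the lower bound in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:lower}
There are at least $(cn)^{N/2}e^{-o(N)}$ patchworks.
\end{lemma}
\begin{proof}
Fix $L\ge2$ and let $\sigma=1-\sum_{\ell=2}^L2\ell\mu_\ell>0$.
We place the larger patches greedily and then add a matching.

In stage $\ell=2,\dots,L$, every patch with $2\ell$ vertices is proposed at the times of an independent Poisson process.
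The common rate is chosen so that each vertex lies in proposals at rate $1$.
A proposal is accepted if all its vertices are still free.
Whether a vertex is free at a bounded time $t$ is determined by the chains of intersecting proposals with decreasing times that start at this vertex.
The expected number of chains of length $h$ is at most $(2Lt)^h/h!$, and their exploration is dominated by a branching process whose size has bounded second moment.
A random patch through one given vertex contains a second given vertex with probability $O(1/n)$.
Hence, except with probability $O(1/n)$, the explorations from a bounded set $W$ of vertices can be coupled with independent branching processes. This gives
\begin{equation}\label{eq:indep}
\Pr[\text{all of $W$ is free at time }t]=s(t)^{|W|}+O(1/n)
\end{equation}
for a function $s$ that does not depend on $n$.
Taking $W$ to be a patch shows that $s'=-s^{2\ell}$ in stage $\ell$.
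We end the stage when $s$ has dropped by $2\ell\mu_\ell$, which takes bounded time.

Apply \eqref{eq:indep} and Chebyshev's inequality on a fine grid of times, and use monotonicity in between.
With probability $1-o(1)$, the following hold.
Stage $\ell$ accepts $m_\ell=(\mu_\ell+o(1))N$ patches.
Whenever a fraction $s$ of the vertices is free during stage $\ell$, there are $(1+o(1))a_\ell n^\ell Ns^{2\ell}$ free patches with $2\ell$ vertices.
At the end, all but $n^{-1/4}N$ vertices have $\sigma n\pm n^{3/4}$ free neighbors, since this number has variance $O(n)$.

Each accepted patch is uniform among the free patches of its size.
So for some fixed $m_2,\dots,m_L$, the number of different outcomes with these properties is at least
\[
e^{-o(N)}\exp\Big(N\int_\sigma^1\ln s\,ds\Big)\prod_{\ell=2}^L\frac{(a_\ell n^\ell N)^{m_\ell}}{m_\ell!}.
\]

Let $W$ be the free set of such an outcome, and $D=\lceil\sigma n+n^{3/4}\rceil$.
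On $W$ there is a subgraph with maximum degree at most $D$ and exactly $qD$ edges, for an integer $q=|W|/2-O(n^{-1/4}N)$.
Divide its bipartite adjacency matrix by $D$.
Append identical columns and identical rows, with zeros where they meet, to get a doubly stochastic matrix of order $|W|-q$.
Every non-zero term of its permanent uses a matching with $q$ edges, and each such matching contributes at most $D^{-q}$ in total.
So $W$ has at least $D^qe^{q-|W|}\ge(\sigma n/e)^{|W|/2}e^{-o(N)}$ matchings.

Altogether, the logarithm of the number of patchworks is at least
\[
\frac N2\ln n+N\Big(\sum_{\ell=2}^L\mu_\ell\ln\frac{ea_\ell}{\mu_\ell}+\frac\sigma2\ln\frac e\sigma-1-o(1)\Big).
\]
As $L\to\infty$ we have $\sigma\to2\mu_1$. The bracket then tends to $\sum_\ell\mu_\ell(1-\ell\ln z)-1$, which is $\frac12\ln c$ by \eqref{eq:const}.
\end{proof}

\subsection{An Upper Bound for Small Patches}

Let $\pi_\ell$ be the probability mass function of the Poisson distribution with mean $\mu_\ell N$.

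\begin{lemma}\label{lem:upperpatch}
Fix a vertex set $X$ and numbers $m_\ell$ for $2\ell\le\lambda$.
The number of patchworks that cover exactly the vertices outside $X$ and consist of $m_\ell$ patches with $2\ell$ vertices for each such $\ell$ is at most
\[
n^{(N-|X|)/2}\,c^{N/2}\,e^{|X|+o(N)}\prod_\ell\pi_\ell(m_\ell),
\]
uniformly in $X$ and the $m_\ell$.
\end{lemma}
\begin{proof}
Let $Z$ be this number, $M=N-|X|$ and $m=\sum m_\ell$.
Choose one of these patchworks uniformly and list its patches in random order.
Given the sequence of their sizes, the list has entropy $\ln Z+\sum\ln m_\ell!$.

Condition on the patchwork and on its $t$-th patch, which has $2\ell$ vertices, say.
We bound the expected number of candidates, that is, of patches with $2\ell$ vertices that avoid $X$ and the first $t-1$ patches.
Given one vertex of a random patch, any other vertex is uniform on a Hamming sphere with at least $n$ points.
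So at most an $n^{-1/2}$ fraction of all patches of this size meet some member twice or meet the $t$-th member.
Each of the others is a candidate with probability at most $s_t^{2\ell}$, where $s_t=(m-t+1)/m$.
With $\eta=n^{-1/(2\lambda)}=o(1)$, the expected number of candidates is thus at most $a_\ell n^\ell N(s_t+\eta)^{2\ell}$.

The chain rule and Jensen's inequality give
\[
\ln Z+\sum_\ell\ln m_\ell!\le\sum_\ell m_\ell\ln(a_\ell n^\ell N)+\frac Mm\sum_{t=1}^m\ln(s_t+\eta),
\]
and the last term is $-M+o(N)$.
Now use $(a_\ell N)^{m_\ell}/m_\ell!=z^{-\ell m_\ell}e^{\mu_\ell N}\pi_\ell(m_\ell)$, equation \eqref{eq:const}, and $z<1$.
\end{proof}

\section{Thin Orientations}\label{sec:thin}

We call a USO \emph{thin} if $|O(u)|\le k$ for every vertex $u$.

\begin{lemma}\label{lem:thin}
There is a set $S$ of $o(N)$ vertices for which the map $O\mapsto O^*$ of Theorem~\ref{thm:structure} takes every USO to a thin USO and is at most $e^{o(N)}$-to-one.
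\end{lemma}
\begin{proof}
For $k\le r\le n$ there is a set $S_r$ of at most $(r\ln n+1)2^{-r}N$ vertices that meets every $r$-face.
To find it, pick each vertex with probability $r2^{-r}\ln n$ and add one vertex from each missed face.
There are at most $n^r2^{-r}N$ faces, and each is missed with probability at most $n^{-r}$.
Let $S=S_k\cup\dots\cup S_n$.

We first count the restrictions of USOs to $S$.
Suppose that $O$ is known on $S_{r+1}$. Let $u\notin S_{r+1}$ and $|G|=r+1$.
The face at $u$ spanned by $G$ contains some $w\in S_{r+1}$, and \eqref{eq:SW} excludes one value of $O(u)\cap(u\xor w)$.
So the possible values of $O(u)$ do not shatter $G$, and there are at most $(n+1)^r$ of them.
Going through $S_n,S_{n-1},\dots,S_k$, we see that the logarithm of the number of restrictions is
\[
\sum_{r\ge k}O(r^22^{-r}N\ln^2n)=O(k^2N/\ln n)=o(N).
\]

Step $i$ of the map changes only $i$-edges, so it does not change the $i$-phases.
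The restriction of $O$ to $S$ tells us which of them were flipped.
Hence $O$ is determined by $O^*$ and this restriction.

Finally, $O^*$ is a USO with $O^*(w)=\emptyset$ for all $w\in S$.
If $|O^*(u)|\ge k$, then some $w\in S_k$, necessarily different from $u$, satisfies $u\xor w\subseteq O^*(u)=O^*(u)\xor O^*(w)$.
This contradicts \eqref{eq:SW}.
\end{proof}

\section{Clusters}\label{sec:clusters}

From now on, $O$ is a thin USO.

\begin{definition}
Let $r\ge1$. Vertices $u,v$ are \emph{$r$-linked} if $u\xor v\subseteq O(u)\cap O(v)$ and $|O(u)\cap O(v)|\ge r$.
An \emph{$r$-cluster}, or cluster of \emph{level} $r$, is a connected component of this relation on $\{u:|O(u)|\ge r\}$.
Its \emph{children} are the $(r+1)$-clusters inside it. Its \emph{own} vertices are those with $|O(u)|=r$.
The \emph{price} and the \emph{slack} of an $r$-cluster $C$ are
\[
p(C)=\Big|\bigcup_{u\in C}O(u)\Big|-(r-1),\qquad \delta(C)=|C|/2-p(C).
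\]
\end{definition}

Note that the full vertices of a face of dimension at least $r$ all lie in one $r$-cluster.

A \emph{traversal} of an $r$-cluster is an ordering in which every vertex but the first is $r$-linked to an earlier one, and every vertex but the first of each child is $(r+1)$-linked to an earlier one.
A traversal can start anywhere.
A dimension in $O(u)$ is \emph{new} at $u$ if it occurs at no earlier vertex, and \emph{old} otherwise.
Let $\nu(u)$ be the number of new dimensions, reduced by $r-1$ for the first vertex. Then $p(C)=\sum_u\nu(u)$.

\subsection{The Volume Argument}

\begin{lemma}\label{lem:volume}
Every cluster $C$ has $\delta(C)\ge0$. All but at most $12\delta(C)+6$ of its vertices lie in children with exactly two vertices.
\end{lemma}
\begin{proof}
Let $C$ have level $r$. Put $V=\bigcup_{u\in C}F(u)$ and $f_x=\sum_{u\in C}t_{u,x}$.
For a face of dimension at least $r$, the cluster contains all or none of its full vertices.
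So $f_x$ has degree at most $r-1$ by Lemma~\ref{lem:tiles}.
For $x\in V$ it is non-zero and takes non-negative integer values, so its mean is at least $2^{1-r}$.
The means sum to $|C|$. Hence $|C|\ge2^{1-r}|V|$.

We count $V$ along a traversal, in units of $2^{r-1}$ vertices. The first vertex contributes $2^{\nu}$ units.
At a later vertex $u$, all earlier faces agree with $u$ in the new dimensions.
So $F(u)$ adds at least $(2^\nu-1)2^{|O(u)|-\nu}$ vertices.
This is at least $2(2^\nu-1)$ units, and at least $4(2^\nu-1)$ units if $u$ is $(r+1)$-linked to an earlier vertex.
Every contribution is at least $2\nu$, which proves $|C|\ge2p(C)$.

More precisely, a later vertex contributes at least $4\nu$ unless it is the first of a child, in which case it contributes at least $4\nu-2$.
Here we use that a later own vertex has $\nu=0$.
The first vertex contributes at least $4\nu-4$, and $4\nu-2$ if it is an own vertex.
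If there are $b$ children, we obtain $|C|\ge4p(C)-2b-2$, that is, $|C|-2b\le4\delta(C)+2$.
Every child has price at least $1$ and hence at least two vertices.
So $|C|-2b$ is at least a third of the number of vertices outside two-vertex children.
\end{proof}

\subsection{Tight Clusters}

A cluster is \emph{tight} if its slack is $0$. In particular, clusters with two vertices are tight.

\begin{lemma}\label{lem:tight}
A tight $r$-cluster $C$ of price $p$ has one of the following forms.
\begin{itemize}
\item[(a)] There are distinct parallel $r$-faces $\Phi_1,\dots,\Phi_p$. Each $\Phi_s$ contains exactly two vertices of $C$, both full, which differ in a set $T_s$. The children are $p-1$ edges of distinct dimensions, the $s$-th of which joins $\Phi_s$ to $\Phi_{s+1}$.
\item[(b)] $C=\{u,\,u\xor T_1,\,u\xor T_2,\,u\xor T_1\xor T_2\}$ for disjoint non-empty $T_1,T_2$, and all four vertices have the same face $F(u)$, of dimension $r+1$.
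\end{itemize}
\end{lemma}
\begin{proof}
Equality in the previous proof forces $2^\nu=2\nu$ at the first vertex of every traversal. So $|O(u)|\le r+1$ on $C$.
Each child is therefore the set of full vertices of one $(r+1)$-face, and has equally many even and odd vertices.
Let $C$ have $b$ children and $w$ own vertices. Then $p\le b+1$ and $2b+w\le|C|=2p$, so $w\le2$.

Call a facet of the face of a child a \emph{port} if it contains different numbers of even and odd vertices of that child.
Ports come in opposite pairs. A two-vertex child has one pair for each dimension in which its vertices differ.
Let $H$ be the graph whose nodes are the ports and whose edges are these pairs.
A component of $H$ consists of parallel faces, so it is a subgraph of a hypercube, and its edges come from different children.
A cycle of length $\ell\ge4$ would use at most $\ell/2$ dimensions. Traversing its children first would give $p\le b+1-\ell/2<b$, which is impossible.
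So $H$ is a forest. By Lemma~\ref{lem:tiles}(iii), each of its leaves equals $F(u)$ for an own vertex $u$.

If $H$ has an edge, it follows that $H$ is a path, $w=2$, $p=b+1$, and every child has two vertices.
Every child contributes exactly one edge to $H$, so its two vertices are adjacent. This is form~(a).
If $b=0$, we have form (a) with $p=1$.

In the remaining case there are children but no ports. Then every child has at least four vertices, so $b=1$ and $|C|=4$.
In each coordinate, the two even vertices have the same multiset of entries as the two odd vertices. This is form (b).
\end{proof}

For $r\ge2$, a \emph{gate} of an $r$-cluster $C$ is an $(r-1)$-face with a full vertex in $C$ and a full vertex outside $C$.
Every $(r-1)$-link that leaves $C$ joins two full vertices of a gate.
A tight cluster is \emph{plain} if it has level $1$ or all its gates are parallel. Otherwise it is \emph{twisted}.

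\begin{lemma}\label{lem:plain}
A tight cluster of level at least $2$ has at least two gates, and at least three if it is twisted.
The two-vertex children of a tight cluster are plain.
A plain cluster is the vertex set of a patch $\Gamma$ on which $O(u)=G\cup\Gamma(u)$. Here $G$ is a fixed set of dimensions not used by $\Gamma$, and $G$ spans all gates.
\end{lemma}
\begin{proof}
In form (a), fix a coordinate $i\in T_s$ in $\Phi_s$. In form (b), fix one coordinate of $T_1$ and one of $T_2$ in $F(u)$.
We get two or four parallel $(r-1)$-faces, each containing exactly one vertex of $C$.
For $r\ge2$ they are gates by Lemma~\ref{lem:tiles}(iii). This proves the first claim.
In form (a), the gates of a child are among the $\Phi_s$, which proves the second.
If $C$ is plain, then all $T_s$ are the same singleton in form (a), and $T_1,T_2$ are singletons in form (b).
This gives a zigzag or a square.
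\end{proof}

We call $G$ the \emph{background} of the patch.

\section{Encoding Thin Orientations}\label{sec:encoding}

A cluster is \emph{small} if it has at most $\ln^2n$ vertices, and \emph{large} otherwise.
There are at most $kN/\ln^2n$ large clusters.
An \emph{atom} is a small cluster that has level $1$ or is a child of a large cluster.
Atoms are pairwise disjoint. A vertex in no atom is \emph{stray}. Put
\[
\Delta=\sum_{\text{atoms }C}\delta(C)+\tfrac12\,\#\{\text{stray vertices}\},
\qquad\text{so that}\qquad
\sum_{\text{atoms }C}p(C)=\frac N2-\Delta .
\]
We first use rough descriptions, with an overhead of $O(k^2)$ bits per vertex, to discard USOs with much slack or many twisted clusters.
For the remaining USOs we then give a description whose total overhead is $o(N)$.

\subsection{Descriptions}

A decoder learns the sets $O(u)$ gradually, and $u$ is \emph{revealed} once $O(u)$ is known.
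A dimension can be \emph{bought}, that is, written down at cost $\ln n$. It can also be \emph{copied} from a revealed vertex, its \emph{source}.

By Lemma~\ref{lem:tiles}(i), each vertex lies in at most $2^k$ faces $F(v)$.
So we can color the vertices with $2^{O(k)}$ colors such that $v$ and $v'$ get different colors whenever $F(v)$ meets $F(v')$ or they lie in the same atom.
For each source $v$, a description stores its color and $|O(v)|$.
Given a vertex of $F(v)$, the source and an element of $O(v)$ can then be named with $O(k)$ bits.
Instructions are stored at vertices. The decoder carries out each of them as soon as its sources are revealed, so their order is not stored.

A \emph{block} is a set $Y$ of at most $\ln^2n$ vertices that is connected by $1$-links.
An instruction at a vertex $u\in Y$ reveals it as follows.
It lists the dimensions occurring in $Y$, and then gives the vertices and their sets along a spanning tree by referring to this list.
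Up to $k$ entries of the list may be copied, each from a source $v$ for which $F(v)$ meets the face at $u$ spanned by the preceding entries.
Apart from the purchases, this takes $O(k^2|Y|)$ bits.

Call $O$ \emph{cheap} if it can be revealed by disjoint blocks with at most $N/2-N\lambda^{-99}$ purchases.
The number of cheap USOs is at most
\begin{equation}\label{eq:cheap}
n^{N/2}e^{-\lambda N+O(k^2N)}\le n^{N/2}e^{-N}.
\end{equation}

If a gate of a small cluster $C$ has a revealed full vertex, we can \emph{enter} $C$ through this gate: we copy its $r-1$ dimensions and buy the other $p(C)$.
At level $1$ no gate is needed. At other levels we can enter without a gate for at most $k$ extra purchases.

The \emph{standard order} treats the large clusters by decreasing level.
When a large $r$-cluster is treated, its large children are already revealed.
We reveal its other children, which are atoms, and its own vertices by following $r$-links.
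Except possibly for the first of these parts, each atom is entered through a gate, and each own vertex copies all its dimensions.
The atoms of level $1$ and the vertices with $O(u)=\emptyset$ come last.
This uses at most $N/2-\Delta+k^2N/\ln^2n$ purchases. Hence
\begin{equation}\label{eq:slack}
\Delta\le N\lambda^{-98}\qquad\text{if $O$ is not cheap.}
\end{equation}

\subsection{Twisted Clusters Are Rare}

A \emph{cell} is a tight atom or a two-vertex child of an atom that is not tight.

\begin{lemma}\label{lem:twisted}
If $O$ is not cheap, there are at most $2N\lambda^{-2}$ twisted cells with at most $\lambda$ vertices.
\end{lemma}
\begin{proof}
Cells are tight and pairwise disjoint. A positive slack is at least $1/2$, so by Lemma~\ref{lem:volume} at most $24\Delta$ vertices lie in no cell.
We buy all dimensions of these vertices, and then reveal the cells by decreasing level.

For $r\ge2$, let $H_r$ be the incidence graph of the cells of level $r$ and their gates.
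Call a gate an \emph{anchor} if it has a full vertex in no cell of level $r$.
Such a vertex cannot lie in a cell of lower level, since cells are disjoint. So it is revealed before level $r$ is treated.
All nodes of $H_r$ other than anchors have degree at least $2$.
A component of $H_r$ can be revealed with $|C|/2$ purchases for each of its cells $C$, plus at most $k$ if it has no anchor.
The cells of a component without anchor form a whole $(r-1)$-cluster, which is large or is an atom with positive slack.
By \eqref{eq:slack}, we make at most $N/2+N\lambda^{-97}$ purchases in total.

\smallskip\emph{Short cycles.}
Call a cycle in $H_r$ \emph{short} if its cells have at most $2\lambda^{10}$ vertices in total.
When the first of them is entered, we can reveal them all as one block and save a purchase.
To see this, list the dimensions cell by cell around the cycle.
The last cell has two different gates inside the face spanned by the dimensions listed before it.
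The smallest face containing both gates has dimension at least $r$. So at least $r$ dimensions of the last cell are already listed.

Take a maximal family of short cycles, over all levels, that share no cell, and \emph{mark} their cells.
As $O$ is not cheap, the family has at most $N\lambda^{-96}$ members.
So at most $N\lambda^{-85}$ cells are marked, and every short cycle contains a marked cell.

\smallskip\emph{Postponing cells.}
Suppose that there are $\tau\ge N\lambda^{-2}$ unmarked twisted cells with at most $\lambda$ vertices.
Put each of them into a set $Z$ independently with probability $\theta=\lambda^{-6}$.
At level $r$, we now reveal the components of $H_r-Z$ first and the cells of $Z$ afterwards.

For each of the $\tau$ cells $C$, fix two gates spanned by different sets $G_1,G_2$, and full vertices $v_1,v_2\notin C$ of these gates.
If $C\in Z$, then with probability at least $1-2\theta$ both vertices are revealed in time.
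In that case choose $i\in G_2\setminus G_1$. We copy $G_1$ from $v_1$ and buy all other dimensions of $C$ except $i$.
Since $i\in G_2$, the second gate meets the face spanned so far, and we copy $i$ from $v_2$.
This saves a purchase. In the other case we lose at most $k$.

We also lose at most $k$ for each component of $H_r-Z$ that has a cell but no anchor.
Over all levels, at most $2N\lambda^{-10}$ components contain a marked cell or cover more than $\lambda^{10}$ vertices.
The other components without anchor are trees, and their leaves are gates of cells in $Z$.
By Lemma~\ref{lem:tight}, a cell in $Z$ has at most $k^2\lambda\le\lambda^2$ gates.
So at most $|Z|/\lambda$ of these trees have $\lambda^3$ or more leaves.

To count the remaining trees, fix the following before choosing $Z$.
For each of the $\tau$ cells $C$ and each of its gates $\Phi$, take a non-backtracking walk $C,\Phi,\dots$ in $H_r$ that stops only at an anchor.
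Suppose that $C\in Z$ and that $\Phi$ lies in one of the remaining trees.
Then the walk leaves this tree at a cell $C'\in Z$. We have $C'\ne C$, since otherwise there would be a short cycle without a marked cell.
Twisted cells have degree at least $3$, so the tree contains fewer than $\lambda^3$ of them.
Thus $C'$ is among the first $\lambda^3$ twisted cells on the walk after $C$.
Given $C\in Z$, this has probability at most $\lambda^3\theta$.
The expected number of remaining trees is therefore at most $\theta\tau\cdot\lambda^2\cdot\lambda^3\theta=\theta\tau/\lambda$.

Compared with $N/2$ purchases, the expected saving is at least
\[
\theta\tau\big(1-2\theta(k+1)-2k/\lambda\big)-2kN\lambda^{-10}-24k\Delta\ \ge\ N\lambda^{-9}.
\]
So $O$ is cheap, a contradiction.
\end{proof}

\subsection{The Final Count}

Let $O$ be thin and not cheap.
Arrange the vertices in the standard order, using in each atom a traversal that starts where the atom is entered.

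\paragraph{The patchwork.}
Call an atom \emph{simple} if it is plain and has at most $\lambda$ vertices.
In every other atom, \emph{select} each plain two-vertex child that does not contain the first vertex and whose edge has a new dimension.
The simple atoms and the selected children form a patchwork $\cP_0$. Let $X_0$ be the set of uncovered vertices.

Consider an atom $C$ that is not simple, with $h$ selected children and $t$ twisted two-vertex children.
A plain two-vertex child that does not contain the first vertex is reached through one of its gates, so its background is old.
It contributes $1$ to $p(C)$ if it is selected, and $0$ otherwise. Hence
\begin{equation}\label{eq:half}
\sum_{u\in C\cap X_0}\nu(u)=p(C)-h=\tfrac12|C\cap X_0|-\delta(C).
\end{equation}
By Lemma~\ref{lem:volume}, the left side is at most $k(12\delta(C)+2t+8)$. So $|C\cap X_0|=O(k(\delta(C)+t+1))$.
If $C$ is tight, then $t=0$ by Lemma~\ref{lem:plain}.
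By \eqref{eq:slack} and Lemma~\ref{lem:twisted}, the number of atoms that are not simple, the sum of their values $t$, and $\Delta$ are all $O(N/\lambda)$.
We conclude that $|X_0|=O(kN/\lambda)$.

\paragraph{Bundles and rings.}
We cannot afford to spend even one bit per patch on the backgrounds, so we let the patchwork propagate them.
Fix a dimension $g$. Among the patches that do not use $g$, call two adjacent if a $g$-edge joins them, and call the components \emph{$g$-bundles}.
The dimension $g$ lies in the background of all patches of a $g$-bundle or of none. In the first case the bundle is \emph{active}.
A $g$-edge that leaves an active bundle points upwards, so it ends in an uncovered vertex.
A \emph{ring} is an active $g$-bundle, for some $g$, that has at most $\lambda$ vertices and that no $g$-edge leaves.

A ring with $m$ vertices consists of $m/2$ edges of dimension $g$.
Contracting them turns its patches into a connected subgraph of a hypercube with $m/2$ vertices.
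So the patches of the ring use at most $m/2-1$ dimensions.

Remove a maximal family of disjoint rings from $\cP_0$, and let $\rho$ be their number.
This leaves a patchwork $\cP$ without rings. Its uncovered set $X$ has size $O(kN/\lambda)+O(\lambda\rho)$.
Every active bundle of $\cP$ has more than $\lambda$ vertices or is joined to $X$ by an upwards edge of its dimension.
As $O$ is thin, $\cP$ has at most $kN/\lambda+k|X|$ active bundles.

\paragraph{The description.}
We give $X$ and $\cP$ to the decoder, who can then compute the bundles.
Whenever the decoder learns that $g$ lies in the background of a patch of $\cP$, it adds $g$ to the backgrounds in the whole $g$-bundle.
Going through the vertices in order, we write the following instructions.
\begin{itemize}
\item When a patch of $\cP$ is reached and its background does not yet follow from the earlier instructions, we copy the background from the earlier vertex through which the patch is reached. This discloses a new active bundle.
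\item When a patch of a removed ring is reached, we always copy its background. At the first patch of the ring this discloses $g$. There we also buy the at most $m/2-1$ dimensions used by the ring, and describe all its patches with $O(k)$ bits per vertex.
\item A stray vertex copies its dimensions, as in the standard order.
\item A vertex $u\in X_0$ of an atom of level $r$ buys $\nu(u)$ dimensions and copies the others. The first vertex copies through the gate. A later vertex names $r$ and an earlier vertex $v$ to which it is $r$-linked. It names its sources by their colors, and the decoder finds them by following the known $r$-links from $v$. This search cannot leave the atom.
\end{itemize}
As before, the first part of each large cluster may buy up to $k$ dimensions instead of copying them.
By induction along the order, the decoder recovers $O$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
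By \eqref{eq:half} and the bound for rings, the description makes at most $|X|/2-\rho+k^2N/\ln^2n$ purchases.
Only $O(k|X|+kN/\lambda)$ vertices belong to $X$, carry an instruction, or are sources.
Each needs $O(k^2)$ bits on average.
This includes their positions, since a set of at most $M$ vertices costs at most $M\ln(e\lambda)$ when $M\ge N/\lambda$.
So everything except $\cP$ and the purchases costs
\[
O(k^4N/\lambda+k^3\lambda\rho)\le o(N)+\tfrac14\rho\ln n .
\]
We count the choices of $\cP$ by Lemma~\ref{lem:upperpatch}, where $|X|\le o(N)+\frac14\rho\ln n$.
For given $|X|$, $\rho$ and patch counts $m_\ell$, the number of thin USOs that are not cheap is therefore at most
\begin{equation}\label{eq:final}
(cn)^{N/2}\,e^{o(N)}\,n^{-\rho/2}\prod_\ell\pi_\ell(m_\ell).
\end{equation}
We sum over the parameters and add \eqref{eq:cheap}, noting that $c>e^{-2}$.
This shows that there are at most $(cn)^{N/2}e^{o(N)}$ thin USOs.
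By Lemma~\ref{lem:thin}, the same bound holds for $U(n)$.
Lemmas~\ref{lem:valid} and~\ref{lem:lower} give the matching lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Consider the thin USOs that are cheap, or have $\rho\ge N\lambda^{-2}$, or have $|m_\ell-\mu_\ell N|>\varepsilon N$ for some $\ell$.
By \eqref{eq:cheap}, \eqref{eq:final} and the Poisson tail bound, there are at most $(cn)^{N/2}e^{-\Omega(N)}$ of them.
By Lemma~\ref{lem:thin} and Theorem~\ref{thm:main}, they occur as $O^*$ for an $e^{-\Omega(N)}$ fraction of all USOs.
For every other $O^*$ we have $|X|=o(N)$, so $\cP$ satisfies (i). It satisfies (ii) by Lemma~\ref{lem:plain}.
\end{proof}

\section{Open Questions}\label{sec:open}

\paragraph{Typical USOs.}
Does Theorem~\ref{thm:structure} hold if the sweep of phase flips is replaced by flipping whole dimensions?
A count with an error factor of $e^{o(2^n)}$ cannot decide this on its own, since the $U(n-1)^2$ USOs whose $n$-edges all point downwards already attain it.

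\paragraph{Counterexamples to Keller's Conjecture.}
Every patch contains a flippable edge.
How many USOs have no flippable edge? Our reduction does not preserve this property, so it does not give a separate bound for them.

\paragraph{Sampling.}
Patchworks are easy to describe and carry all but $o(2^n)$ of the entropy of a uniformly random USO.
Can they serve as the starting point for an almost uniform sampler that runs in time polynomial in $2^n$?

\end{document}
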